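\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Xb}{\overline{X}}

\title{\bf On Completeness and Best Unbiased Estimation under Sequential Designs with Unknown Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}:
After a group sequential trial with normal responses and known variance, the sufficient statistic is incomplete and the mean has no uniformly minimum variance unbiased estimator (UMVUE). We show that both conclusions can be reversed when the variance is unknown. Consider $k$ normal treatments with a common unknown variance, sampled on a fixed schedule until a data-dependent stopping time. For bounded designs whose later stages sample every treatment and add at least $k+1$ observations, we obtain a necessary and sufficient condition for completeness, valid for arbitrary stopping rules. In this class, a $t$-test with interval continuation regions is complete if and only if every interval contains zero. Without restrictions on the later group sizes, we prove completeness whenever the continuation regions are convex in the sample means and standard deviation and are preserved by increasing the latter. Open-ended designs are included under a growth condition. In particular, the Rao--Blackwell estimator is the UMVUE after the two-sided Pocock and O'Brien--Fleming $t$-tests. In contrast, a two-stage $t$-test in the above class with a positive futility bound admits no UMVUE of the tested effect. Finally, for two treatments compared in equal groups of at least two subjects each by a class of sequential $t$-rules, we construct an estimator of the selected treatment mean that is uniformly best among all unconditionally unbiased estimators. It needs no observations after the selection.

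\vspace{2mm}
\noindent{\it AMS 2010 SUBJECT CLASSIFICATIONS:} 62L12 $\cdot$ 62B05 $\cdot$ 62F07 $\cdot$ 62F10

\section{Introduction}

Interim analyses allow a clinical trial to stop, or to choose a treatment, as soon as the evidence warrants it. They also bias the sample means. The usual exact remedy is to condition an unbiased estimator on the sufficient statistic \citep{blackwell}. The result is guaranteed to be the best unbiased estimator when that statistic is complete. A review of such estimators is given by \cite{review}.

For treatment selection, \cite{putter} showed that the mean of the normal population with the largest sample mean has no unbiased estimator based on a single sample of fixed size. \cite{cohen} added a second stage and derived the uniformly minimum variance conditionally unbiased estimator (UMVCUE). Their work was extended by \cite{bowden} and, for unknown variance, by \cite{rg} and \cite{mm}. As \cite{mm} point out, the sufficient statistic of their design is complete only after conditioning on the selection. The optimality of the UMVCUE is therefore confined to conditionally unbiased estimators.

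A similar difficulty arises with early stopping. Completeness of sequential plans is well understood for binomial sampling \citep{gms,savage}. \cite{ls} gave a general necessary condition and solved the Poisson and rectangular cases. For a normal mean with known variance, \cite{ef} proposed the Rao--Blackwell estimator after a group sequential test. \cite{lh} showed that the sufficient statistic is incomplete, that no UMVUE exists, and that the Rao--Blackwell estimator is best in the smaller class of truncation-adaptable estimators. This theory was carried over to one-parameter exponential families by \cite{lhyw}, and to a multivariate normal mean with known covariance by \cite{lwyy}. Incompleteness has come to be regarded as a typical consequence of a random sample size; see \cite{milanzi} and \cite{hermans}.

In practice the variance is unknown, and trials are monitored with $t$-statistics \citep{jt}. We know of no earlier characterization of completeness in this model, and no earlier proof of completeness for a group sequential $t$-test. Our starting point is a feature of the estimator of \cite{mm}: given the final means and sum of squares, the earlier data are confined to a bounded set. Some values of the final statistic are then incompatible with having continued the trial. Each such value imposes a linear constraint on the unbiased estimators of zero. We determine exactly when these constraints leave no such estimator except zero itself.

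The paper is organized as follows. In Section 2, we give the necessary and sufficient condition for completeness of a bounded group sequential design. In Section 3, we prove completeness of convex designs, including open-ended ones that satisfy a growth condition, and apply the results to $t$-tests. In Section 4, we derive the UMVUE of the selected treatment mean under a sequential comparison of two treatments. Section 5 describes what remains open.

\section{Completeness of the sufficient statistic}

We use the following notation.
\begin{itemize}
\item $X_{i1},X_{i2},\ldots$ are independent $N(\mu_i,\sigma^2)$ responses to treatment $i=1,\ldots,k$. The parameter $\theta=(\mu,\sigma)$ ranges over $\Theta=\R^k\times(0,\infty)$.
\item $n_{ij}$ is the number of responses to treatment $i$ available after stage $j$. These numbers are fixed in advance and nondecreasing in $j$, with $n_{i1}\ge1$. The totals $N_j=\sum_i n_{ij}$ are strictly increasing, with $N_1>k$.
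\item $\Xb_j=(\Xb_{1j},\ldots,\Xb_{kj})$ is the vector of sample means after stage $j$, and $W_j$ is the pooled within-treatment sum of squares. The statistic $T_j=(\Xb_j,W_j)$ takes values in $\HH=\R^k\times(0,\infty)$.
\item $\F_j$ is the $\sigma$-field generated by the data of the first $j$ stages and by any auxiliary randomization.
\item $I(\cdot)$ and $I_A$ denote indicators, and $C$ denotes a positive constant that may change from line to line. On $\HH$, ``a.e.'' refers to Lebesgue measure.
\end{itemize}

A \emph{design} is an $(\F_j)$-stopping time $M$ with $\Pb_\theta(M<\infty)=1$ for every $\theta$. The statistic $T=(M,T_M)$ is sufficient. We call the design \emph{complete} if $\E_\theta f(T)=0$ for all $\theta$ implies $f(T)=0$ almost surely. It is \emph{boundedly complete} if this holds for bounded $f$.

For fixed $j$, the statistic $T_j$ is complete and sufficient for the first $j$ stages, and it has a positive density on $\HH$. In particular, the functions
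\[
p_j=\Pb(M=j\mid T_j=\cdot),\qquad \gamma_j=\Pb(M>j\mid T_j=\cdot),\qquad \rho_j=p_j+\gamma_j
\]
do not depend on $\theta$. Writing $f_j=f(j,\cdot)$, we have
\begin{equation}\label{exp}
\E_\theta f(T)=\sum_j\E_\theta\big[f_j(T_j)\,p_j(T_j)\big].
\end{equation}
Let $A_j=\{p_j>0\}$ and $C_j=\{\gamma_j>0\}$ be the sets on which the design can stop and can continue at stage $j$.

\subsection{A necessary and sufficient condition}

Throughout this subsection we assume the following.
\begin{itemize}
\item[(G)] For some $J\ge2$, we have $M\le J$ and $\Pb_\theta(M=J)>0$. Each stage after the first adds at least one observation on every treatment, and at least $k+1$ observations in all.
\end{itemize}
The stopping rule is otherwise arbitrary. It may be randomized and may depend on the whole history.

For $j<J$, put
\[
q_j(x)=\sum_{i=1}^k\frac{n_{ij}\,n_{i,j+1}}{n_{i,j+1}-n_{ij}}\,x_i^2 .
\]
Then $W_{j+1}=W_j+q_j(\Xb_{j+1}-\Xb_j)+W'$, where $W'$ is the within-treatment sum of squares of the new observations. The variable $W'/\sigma^2$ is $\chi^2_{N_{j+1}-N_j-k}$ and is independent of $(T_j,\Xb_{j+1})$. For $u=(x,w)$ and $z=(y,v)$ in $\HH$, write
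\[
u\prec_j z\quad\text{if}\quad w+q_j(x-y)<v .
\]
The exponential factor in the joint density of $(T_j,T_{j+1})$ depends on $T_{j+1}$ only. Hence the operator $\K_jg=\E[g(T_j)\mid T_{j+1}=\cdot]$ is given by
\begin{equation}\label{kernel}
(\K_jg)(y,v)=C\,v^{-\alpha_{j+1}}\int_{u\prec_j z}g(x,w)\,w^{\alpha_j}\{v-w-q_j(x-y)\}^{\beta_j}\,dx\,dw,
\end{equation}
where $\alpha_j=(N_j-k)/2-1$ and $\beta_j=(N_{j+1}-N_j-k)/2-1>-1$.

Since $T_{j+1}$ is a function of $T_j$ and of data independent of $\F_j$, we have $\rho_{j+1}=\K_j\gamma_j$. Thus, up to a null set, the values of $T_{j+1}$ that the design can reach form the set
\begin{equation}\label{reach}
R_{j+1}=A_{j+1}\cup C_{j+1}=\{(y,v):v>r_{j+1}(y)\},
\end{equation}
where
\[
r_{j+1}(y)=\operatorname*{ess\,inf}_{(x,w)\in C_j}\{w+q_j(x-y)\}.
\]
The function $r_{j+1}-q_j$ is finite and concave, so $r_{j+1}$ is continuous. We set $R_1=\HH$.

Starting from $b_J\equiv+\infty$, define by backward recursion
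\begin{equation}\label{rec}
b_j(x)=\sup_{y\in\R^k}\big[\min\{b_{j+1}(y),r_{j+1}(y)\}-q_j(x-y)\big],\qquad j=J-1,\ldots,1,
\end{equation}
and let $B_j=\{(x,w)\in\HH:w<b_j(x)\}$.

\begin{theorem}\label{main}
Under (G), the design is complete if and only if $A_j\setminus B_j$ has Lebesgue measure zero for every $j<J$.
\end{theorem}

The proof rests on a local uniqueness property of $\K_j$. The argument for it is adapted from the classical one for spherical means centred on a hyperplane \citep[Ch.~VI, \S17]{ch}. Call a set $O\subset\HH$ \emph{downward closed} if $(y,v)\in O$ implies $(y,v')\in O$ for $0<v'<v$.

\begin{lemma}\label{support}
Let $g(T_j)$ be integrable, and let $O\subset\HH$ be open and downward closed. If $\K_jg=0$ a.e.\ on $O$, then $g=0$ a.e.\ on $\{u:u\prec_jz\text{ for some }z\in O\}$.
\end{lemma}

\begin{proof}
Drop the index $j$. Fix $(y_0,v_0)\in O$. Choose an open neighbourhood $V$ of $y_0$ and a number $v_1>v_0$ with $V\times(0,v_1)\subset O$. The function $\psi(x,w)=w^{\alpha}g(x,w)$ is locally integrable on $\R^k\times[0,\infty)$. Let $\nu_y$ be the image of $\psi\,dx\,dw$ under the map $(x,w)\mapsto w+q(x-y)$.

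By \eqref{kernel}, for a.e.\ $y\in V$ the convolution $\nu_y*s_+^{\beta}$ vanishes a.e.\ on $(0,v_1)$. Convolve it with $s_+^{\beta'}$, where $\beta'>-1$ and $\beta+\beta'$ is a nonnegative integer, and differentiate repeatedly. This gives $\nu_y=0$ on $[0,v_1)$.

Let $\mathcal D$ be the class of smooth functions on $\R$ that vanish on $[v_2,\infty)$ for some $v_2<v_1$. By continuity in $y$,
\begin{equation}\label{mom}
\int\psi(x,w)\,\chi\big(w+q(x-y)\big)\,dx\,dw=0\qquad\text{for all }y\in V,\ \chi\in\mathcal D .
\end{equation}
Differentiation in $y_i$ shows that $(x_i-y_i)\psi$ integrates to zero against $\chi'(w+q(x-y))$. Now $\{\chi':\chi\in\mathcal D\}=\mathcal D$. Hence \eqref{mom} also holds with $x_i\psi$ in place of $\psi$. By induction it holds with $P(x)\psi$, for every polynomial $P$.

Put $s=w+q(x-y_0)$, and take $\chi_0\in\mathcal D$ positive on $[0,v_0]$. The measure $\psi\,\chi_0(s)\,dx\,dw$ has compact support, and all its moments in the coordinates $(x,s)$ vanish. It is therefore zero, so $g=0$ a.e.\ on $\{u:u\prec(y_0,v_0)\}$. Countably many of these open sets cover their union.
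\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Each $b_j$ is lower semicontinuous. So the set
\[
O_{j+1}=\{(y,v)\in\HH:v<\min(b_{j+1}(y),r_{j+1}(y))\}
\]
is open and downward closed, and it equals $B_{j+1}\setminus R_{j+1}$ up to a null set. By \eqref{rec},
\begin{equation}\label{shadow}
B_j=\{u:u\prec_jz\text{ for some }z\in O_{j+1}\}.
\end{equation}
If $z\in O_{j+1}$, then $\{u:u\prec_jz\}$ meets $C_j$ in a null set, by the definition of $r_{j+1}$. Since $C_J$ is also null,
\begin{equation}\label{disj}
B_j\cap C_j\text{ is a null set for every }j\le J .
\end{equation}

Given $f$ with $f(T)$ integrable under every $\theta$, put $g_j=f_jp_j$ and
\[
G_1=g_1,\qquad G_{j+1}=\K_jG_j+g_{j+1}.
\]
By \eqref{exp}, $\E_\theta f(T)=\E_\theta G_J(T_J)$. As $T_J$ is complete, $f(T)$ is an unbiased estimator of zero if and only if $G_J=0$ a.e.

\emph{Sufficiency.} Let $f(T)$ be an unbiased estimator of zero. We claim that
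\begin{equation}\label{vanish}
G_j=0\ \text{ a.e.\ on }B_j,\qquad j=1,\ldots,J.
\end{equation}
This holds for $j=J$. Suppose that it holds for $j+1$. Since $g_{j+1}$ vanishes off $R_{j+1}$, we get $\K_jG_j=0$ a.e.\ on $O_{j+1}$. Lemma \ref{support} and \eqref{shadow} then give the claim for $j$.

Now assume that $A_j\subset B_j$ a.e.\ for all $j<J$. This inclusion is trivial for $j=J$. The function $g_1=G_1$ vanishes both on $B_1$ and off $A_1$, so $g_1=0$. Then $G_2=g_2$, and the same reasoning gives $g_2=0$. Continuing in this way, we find $f(T)=0$ almost surely.

\emph{Necessity.} Suppose that $A_j\setminus B_j$ has positive measure for some $j<J$. Let $g_l=0$ for $l<j$, and let $g_j=G_j$ be the indicator of $A_j\setminus B_j$. For $l=j,\ldots,J-1$, define
\[
g_{l+1}=-I_{B_{l+1}}\K_lG_l,\qquad\text{so that}\qquad G_{l+1}=(1-I_{B_{l+1}})\,\K_lG_l .
\]
All these functions are bounded, and $G_J=0$ because $B_J=\HH$.

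Each $G_l$ vanishes on $B_l$, so by \eqref{shadow} the function $\K_lG_l$ vanishes on $O_{l+1}$. Hence $g_{l+1}$ vanishes a.e.\ outside $B_{l+1}\cap R_{l+1}$. By \eqref{reach} and \eqref{disj}, that set is a.e.\ contained in $A_{l+1}$. We may therefore put $f_l=g_l/p_l$ on $A_l$, for every $l$. Then $\E_\theta|f(T)|=\sum_l\E_\theta|g_l(T_l)|<\infty$, and $f(T)$ is a nonzero unbiased estimator of zero.
\end{proof}

\begin{corollary}\label{two}
Assume (G).
\begin{itemize}
\item[(a)] Let $J=2$, and let the design stop at stage 1 exactly when $\sqrt{W_1}<h(\Xb_1)$, where $h:\R^k\to[0,\infty)$ is continuous. The design is complete if and only if $h^2+q_1$ is convex.
\item[(b)] If $A_j\cap C_j$ has positive measure for some $j$, the design is incomplete. This is the case if $M$ is determined at stage 1 and can take two different values greater than 1, as in sample size re-estimation.
\end{itemize}
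\end{corollary}

\begin{proof}
(a) Here $r_2(y)=\inf_x\{h(x)^2+q_1(x-y)\}$. Expanding the squares shows that $b_1+q_1$ is the convex biconjugate of $h^2+q_1$. (Thus $b_1$ is a proximal hull in the sense of \cite{rw}.) In particular, $b_1$ is continuous and $0\le b_1\le h^2$. The condition of Theorem \ref{main} becomes $b_1=h^2$, which holds exactly when $h^2+q_1$ is convex.

(b) The first claim follows from \eqref{disj}. For the second, let $j$ be a possible value of $M$ with $1<j<J$. Both $p_j$ and $\gamma_j$ are images under $\K_{j-1}\cdots\K_1$ of nonzero nonnegative functions. By \eqref{kernel}, for every $y$ both are positive at $(y,v)$ when $v$ is large.
\end{proof}

\begin{remark}
If $\sigma$ is known, the conditional law of $\Xb_j$ given $\Xb_{j+1}$ has full support. Every value of the last statistic can then be reached, and any bounded function at an earlier stopping stage can be cancelled at stage $J$. This is the reason for incompleteness in the setting of \cite{lh}. With $\sigma$ unknown, the unreachable sets $\HH\setminus R_j$ obstruct the cancellation.
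\end{remark}

\section{Convex designs and the UMVUE of a treatment effect}

We now drop assumption (G), so that later observations may arrive one at a time and $M$ may be unbounded. Call a design \emph{convex} if
\begin{equation}\label{convex}
M=\min\{j:\sqrt{W_j}<h_j(\Xb_j)\},
\end{equation}
where each $h_j:\R^k\to[0,\infty]$ is convex and lower semicontinuous. Equivalently, the continuation region for $(\Xb_j,\sqrt{W_j})$ is closed, convex, and preserved by increasing the last coordinate. A design truncated at stage $J$ has $h_J\equiv\infty$. Rules that stop for large values of $|t|$, of an $F$-statistic, of Dunnett's statistic or of the studentized range are convex. So are rules that stop when the estimated variance is small.

\begin{lemma}\label{balls}
Let $\|\cdot\|$ be a Euclidean norm on $\R^k$, and let $h:\R^k\to[0,\infty]$ be convex and lower semicontinuous. Put $d(\xi)=\inf_x\{h(x)^2+\|x-\xi\|^2\}$. For $(x_0,w_0)\in\HH$, we have $\sqrt{w_0}<h(x_0)$ if and only if $w_0+\|x_0-\xi\|^2<d(\xi)$ for some $\xi\in\R^k$.
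\end{lemma}

\begin{proof}
The ``if'' part follows from $d(\xi)\le h(x_0)^2+\|x_0-\xi\|^2$. Conversely, suppose that $\sqrt{w_0}<h(x_0)$. Then $h$ has an affine minorant $s+\langle a,x-x_0\rangle$ with $s>\sqrt{w_0}$. Hence
\[
h(x)^2\ge2sh(x)-s^2\ge s^2+2s\langle a,x-x_0\rangle .
\]
With $\xi=x_0+sa$, this gives $h(x)^2+\|x-\xi\|^2\ge s^2+\|x_0-\xi\|^2$ for every $x$. Therefore $d(\xi)>w_0+\|x_0-\xi\|^2$.
\end{proof}

Let $\|x\|_j^2=\sum_in_{ij}x_i^2$, and let $d_j$ be the function of Lemma \ref{balls} for $h_j$ and $\|\cdot\|_j$. For an unbounded design we use the growth condition
\begin{equation}\label{growth}
\liminf_{l\to\infty}\frac{d_l(\xi)}{N_{l+1}}>0\quad\text{for every $\xi$ such that $d_j(\xi)>0$ for some $j$.}
\end{equation}

\begin{theorem}\label{conv}
Every convex design is boundedly complete. It is complete if $M$ is bounded or if \eqref{growth} holds.
\end{theorem}

\begin{proof}
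Let $\E_\theta f(T)=0$ for all $\theta$. By induction on $j$, we may assume that $f(T)=0$ almost surely on $\{M<j\}$, and must prove the same on $\{M=j\}$. If $h_j\equiv\infty$, this follows from \eqref{exp} and the completeness of $T_j$. Otherwise $d_j$ is finite. Fix $\xi$ with $d=d_j(\xi)>0$, and put
\[
S_l=\sum_{i=1}^k\sum_{r=1}^{n_{il}}(X_{ir}-\xi_i)^2=W_l+\|\Xb_l-\xi\|_l^2 .
\]
The sequence $S_l$ is nondecreasing, and $S_l\ge d_l(\xi)$ on $\{M>l\}$. Consequently,
\begin{equation}\label{lower}
S_l\ge a_l:=\max\{d,d_{l-1}(\xi)\}\quad\text{on }\{M=l\},\qquad l>j .
\end{equation}

Fix $\theta$. For $\lambda>0$, the $N(\mu_i,\sigma^2)$ density multiplied by $e^{-\lambda(x-\xi_i)^2}$ equals a normal density with variance $\sigma^2/(1+2\lambda\sigma^2)$, multiplied by the constant
\[
c_i(\lambda)=(1+2\lambda\sigma^2)^{-1/2}\exp\Big\{-\frac{\lambda(\mu_i-\xi_i)^2}{1+2\lambda\sigma^2}\Big\}.
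\]
The new variance is the same for all $i$, so the new densities correspond to a point $\theta_\lambda\in\Theta$. For large $\lambda$ we have $\lambda^{-1}\le c_i(\lambda)\le1$. With $\Lambda_l=\prod_ic_i(\lambda)^{n_{il}}$, the likelihood ratio of $\theta_\lambda$ to $\theta$ on $\F_l$ is $e^{-\lambda S_l}/\Lambda_l$.

Define a finite signed measure on $[0,\infty)$ by $\nu(B)=\E_\theta[f(T);\,M=j,\ S_j\in B]$. It has no atoms. Let $\widehat\nu$ be its Laplace transform. From $\E_{\theta_\lambda}f(T)=0$ we obtain
\begin{equation}\label{lap}
\widehat\nu(\lambda)=-\Lambda_j\,\E_{\theta_\lambda}[f(T);M>j]
=-\sum_{l>j}\frac{\Lambda_j}{\Lambda_l}\,\E_\theta\big[f(T)e^{-\lambda S_l};M=l\big].
\end{equation}
If $f$ is bounded, the first equality gives
\[
|\widehat\nu(\lambda)|\le C\,\E_\theta[e^{-\lambda S_j};M>j]\le Ce^{-\lambda d}.
\]
If $M$ is bounded or \eqref{growth} holds, there is an $\varepsilon>0$ such that $a_l\ge\varepsilon N_l$ for every possible value $l>j$ of $M$. For large $\lambda$, uniformly in such $l$,
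\[
\frac{\Lambda_j}{\Lambda_l}\,e^{-\lambda a_l}\le\lambda^{N_l}e^{-\lambda a_l}
\le\exp\{-a_l(\lambda-\varepsilon^{-1}\log\lambda)\}\le\lambda^{d/\varepsilon}e^{-\lambda d}.
\]
So \eqref{lower} and \eqref{lap} give $|\widehat\nu(\lambda)|\le\lambda^{d/\varepsilon}e^{-\lambda d}\,\E_\theta|f(T)|$. In each case, for every $s'<d$, we have $|\widehat\nu(\lambda)|\le Ce^{-\lambda s'}$ for all large $\lambda$.

We now use Phragm\'en's classical inversion argument. For $0<s<s'$ and large $\lambda$,
\[
\Big|\int\big\{1-\exp(-e^{\lambda(s-x)})\big\}\,\nu(dx)\Big|
=\Big|\sum_{n\ge1}\frac{(-1)^{n-1}}{n!}e^{n\lambda s}\,\widehat\nu(n\lambda)\Big|
\le C\big\{\exp(e^{\lambda(s-s')})-1\big\}.
\]
Letting $\lambda\to\infty$ gives $\nu([0,s))=0$ for all $s<d$, and hence $\nu([0,d))=0$. As $\theta$ was arbitrary,
\[
\E_\theta\big[f_j(T_j)\,p_j(T_j)\,I(S_j<d)\big]=0\qquad\text{for all }\theta\in\Theta .
\]
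By the completeness of $T_j$, we get $f_jp_j=0$ a.e.\ on $\{(x,w):w+\|x-\xi\|_j^2<d_j(\xi)\}$. By Lemma \ref{balls}, these open sets cover the stopping region at stage $j$, and countably many of them suffice. This completes the induction.
\end{proof}

\begin{remark}
For bounded designs, the proof also applies when the variances are unknown and unequal. Let $n_{i1}\ge2$, and let $T_j$ contain the separate sums of squares $W_{ij}$. In \eqref{convex}, replace $W_j$ by $\sum_i\omega_{ij}W_{ij}$, with fixed weights $\omega_{ij}>0$. At step $j$ of the induction, weight the $i$th term of every $S_l$, and of the norm, by $\omega_{ij}$. The tilted distributions remain in the model, and $S_l\ge d$ on $\{M=l\}$ for $l>j$, which is all that the bounded case requires. This covers two-sided group sequential Welch tests with fixed critical values.
\end{remark}

\subsection{Sequential $t$-tests}

Fix $c\in\R^k\setminus\{0\}$, and let
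\[
t_j=\frac{c^\top\Xb_j}{\widehat\sigma_j\,(\sum_ic_i^2/n_{ij})^{1/2}},\qquad \widehat\sigma_j^2=\frac{W_j}{N_j-k}.
\]
A \emph{sequential $t$-test} stops at the first $j$ with $t_j\notin[L_j,U_j]$, or at stage $J\le\infty$ if that comes first. Here $-\infty\le L_j<U_j\le\infty$ are constants. The Rao--Blackwell estimator of $c^\top\mu$, which is the analogue of the estimator of \cite{ef}, is
\[
\delta_{RB}(T)=\E\big[c^\top\Xb_1\mid T\big].
\]

\begin{theorem}\label{ttest}
Consider a sequential $t$-test.
\begin{itemize}
\item[(a)] Let $L_j\le0\le U_j$ for all $j<J$. If $J=\infty$, assume also that the test terminates almost surely under every $\theta$, that $n_{ij}/j$ is bounded away from $0$ and $\infty$, and that $L_j$ and $U_j$ are $O(\sqrt j)$. Then the design is complete, and $\delta_{RB}$ is the UMVUE of $c^\top\mu$.
\item[(b)] Under (G), the design is complete if and only if $L_j\le0\le U_j$ for all $j<J$.
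\item[(c)] Under (G) with $J=2$, a UMVUE of $c^\top\mu$ exists if and only if $L_1\le0\le U_1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The design is convex. If $J=\infty$, then $h_j$ vanishes where $c^\top x=0$, and $h_j(x)\ge\varepsilon\sqrt j\,|c^\top x|$ for some $\varepsilon>0$. Thus $d_j(\xi)>0$ only if $c^\top\xi\ne0$, and in that case $d_l(\xi)$ is at least a positive multiple of $l$. So \eqref{growth} holds. Theorem \ref{conv} gives completeness. The estimator $\delta_{RB}$ is unbiased and has finite variance, so the Lehmann--Scheff\'e theorem applies.

(b) By (a) and symmetry, it suffices to prove incompleteness when $L_j>0$ for some $j<J$. Up to null sets, $C_j$ is the open set $R_j\cap\{L_j<t_j<U_j\}$, which is nonempty. Let $V\times[w_0,w_1]$ be a compact box with nonempty interior in this set. The set $B_j$ is open, so by \eqref{disj} it misses the interior of the box. Being downward closed, it also misses every point vertically above that interior. For $x\in V$ and all large $w$, the point $(x,w)$ lies in $R_j$ and has $0<t_j<L_j$, so it lies in $A_j$. Hence $A_j\setminus B_j$ has positive measure, and Theorem \ref{main} applies.

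(c) By (a) and symmetry, it suffices to show that no UMVUE exists when $L_1>0$. Drop the index 1 from $\K$, $\prec$ and $\beta$, and consider the subsets $E=\{0<t_1<L_1\}$ and $F=\{0<t_1<U_1\}$ of $\HH$.

Every point of $E$ is interior to a compact box $V\times[w_2,w_3]\subset E$ that lies above a box $V\times[w_0,w_1]\subset C_1$, where $0<w_0<w_1<w_2$. For all real $s$,
\[
\int_{w_2}^{w_3}(s-w)_+^\beta\,dw\le C\int_{w_0}^{w_1}(s-w)_+^\beta\,dw .
\]
Indeed, the left side vanishes for $s\le w_2$, and on $[w_2,\infty)$ the ratio of the two integrals is continuous with a finite limit. By \eqref{kernel}, $|\K g|\le C\rho_2$ for every bounded $g$ that vanishes off the upper box. So the statistic equal to $g(T_1)$ on $\{M=1\}$, and to $-(\K g/\rho_2)(T_2)$ on $\{M=2\}$, is a bounded unbiased estimator of zero.

Suppose that $\delta$ is a UMVUE. It is a function of $T$, with components $\delta_1$ and $\delta_2$, and it is uncorrelated with all these estimators of zero. The completeness of $T_2$ then gives
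\[
\K(\delta_1g)=\delta_2\,\K g\quad\text{a.e.}
\]
Let $g$ range over the indicators of such boxes with rational vertices. We obtain $\delta_1(u)=\delta_2(z)$ for a.e.\ pair $(u,z)$ with $u\in E$ and $u\prec z$. For each bounded subset of $E$, there is a nonempty open set of points $z$ such that $u\prec z$ for all $u$ in the subset. It follows that, for a constant $\eta$,
\[
\delta_1=\eta\ \text{ a.e.\ on }E,\qquad \delta_2=\eta\ \text{ a.e.\ on }E^+=\{z:u\prec z\text{ for some }u\in E\}.
\]

Next, apply Lemma \ref{balls}, with the norm $q_1^{1/2}$, to the convex continuation region $\{0\le t_1\le U_1\}$, which contains $C_1$. This shows that $B_1$ contains $\{t_1<0\}\cup\{t_1>U_1\}$. Applying \eqref{vanish} to $\delta-\delta_{RB}$, we get $\delta_1(x,w)=c^\top x$ a.e.\ off $F$.

Finally, unbiasedness and the completeness of $T_2$ give
\[
\K\{(\delta_1-\eta)p_1\}+(\delta_2-\eta)\rho_2=\K(c^\top x-\eta)\quad\text{a.e.}
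\]
On $E^+$ this reduces to $\K(c^\top x\,I_F)=\eta\,\K I_F$. The open set $E^+$ is invariant under the scalings $(y,v)\mapsto(sy,s^2v)$, $s>0$. On it, $\K(c^\top x\,I_F)/\K I_F$ is positive and homogeneous of degree one in $s$. This ratio cannot be a.e.\ constant, which is a contradiction.
\end{proof}

Part (a) covers the two-sided Pocock and O'Brien--Fleming $t$-tests, with any number of stages and any group sizes. It also covers bounded one-sided tests that stop only for efficacy, or for futility at nonpositive values of $t_j$. Part (c) shows that moving the futility bound of a two-stage test just above zero removes the UMVUE.

\begin{remark}
Let $k=1$, and consider a fixed-width procedure of the type of \cite{cr}. It samples one observation at a time and stops at the first $n\ge n_0\ge2$ for which the sum of squares is below a constant $\lambda_n$, where $\lambda_n/n\to\infty$. This design is convex and satisfies \eqref{growth}. The mean of $n$ observations is independent of the event of stopping at $n$, so the terminal sample mean is unbiased and has finite variance. By Theorem \ref{conv}, it is the UMVUE of $\mu$.
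\end{remark}

\section{Estimation of the selected treatment mean}

Let $k=2$, and let every stage add $m\ge2$ subjects to each treatment, so that $n_{1j}=n_{2j}=n_j=jm$. Put $D_j=\Xb_{1j}-\Xb_{2j}$ and
\[
t_j=\frac{D_j}{\widehat\sigma_j\sqrt{2/n_j}}.
\]
We use a sequential $t$-test with $1\le J\le\infty$ stages and
\begin{equation}\label{bounds}
-\infty\le L_j\le0<U_j<\infty .
\end{equation}
If $J=\infty$, we assume in addition that
\begin{equation}\label{open}
0<\inf_j\sqrt j\,U_j,\qquad \sup_j\sqrt j\,\max(U_j,-L_j)<\infty .
\end{equation}
Treatment 1 is selected ($Q=1$) if $t_M>U_M$. Otherwise treatment 2 is selected ($Q=2$).

For finite $J$, this is a superiority trial in which a new treatment replaces the standard one when the efficacy boundary is crossed. For $J=\infty$, it is the natural rule that selects the treatment with the larger sample mean at termination. The choice $U_j=-L_j=a/\sqrt j$ gives Wald's parallel boundaries with $\sigma$ estimated.

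An estimator $\delta$ of $\mu_Q$ is \emph{unbiased} if $\E_\theta(\delta-\mu_Q)=0$ for all $\theta$. Its scaled mean squared error is
\[
R(\theta,\delta)=\E_\theta\Big(\frac{\delta-\mu_Q}{\sigma}\Big)^2 .
\]

From the observations of stage $j$ alone, let $Y_j$ be the difference of the two sample means, $Z_j$ their average, and $V_j$ the pooled within-treatment sum of squares. These three variables are independent of each other and of $\F_{j-1}$. Let $\overline Z_j=(\Xb_{1j}+\Xb_{2j})/2$ and $e_j=n_j(n_j-1)/U_j^2$. With $n_0=W_0=D_0=\overline Z_0=0$, we have $D_j=D_{j-1}+(Y_j-D_{j-1})/j$ and
\[
W_j-V_j=W_{j-1}+\frac{n_{j-1}}{j}\Big\{\frac12(Y_j-D_{j-1})^2+2(Z_j-\overline Z_{j-1})^2\Big\}.
\]
Define
\[
\Gamma_j=e_jD_j^2-(W_j-V_j),\qquad
\Gamma_j'=\frac{\partial\Gamma_j}{\partial Y_j}=\frac{2e_jD_j}{j}-n_{j-1}(D_j-D_{j-1}).
\]
Neither quantity depends on $V_j$. Moreover, $t_j>U_j$ if and only if $D_j>0$ and $V_j<\Gamma_j$. Finally, put
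\begin{equation}\label{d0}
\delta_0=\overline Z_M-\frac{D_1}{2}+Y_M\,I(Q=1)
-\frac1m\sum_{j=1}^{M}\Gamma_j'\Big(\frac{\Gamma_j}{V_j}\Big)^{m-2}I(D_j>0,\ 0<\Gamma_j\le V_j).
\end{equation}

\begin{theorem}\label{sel}
Assume \eqref{bounds}, and also \eqref{open} if $J=\infty$. Then $\delta^*(T)=\E[\delta_0\mid T]$ is an unbiased estimator of $\mu_Q$ with finite risk, and it is the only unbiased estimator that is a function of $T$. Every unbiased estimator $\delta$ of $\mu_Q$ satisfies
\[
R(\theta,\delta^*)\le R(\theta,\delta)\qquad\text{for all }\theta\in\Theta .
\]
\end{theorem}

\begin{proof}
\emph{Termination and moments.} Let $J=\infty$ and fix $\theta$. By \eqref{open}, there is a constant $a$ such that, on $\{M>j\}$, we have $n_l|D_l|\le a\widehat\sigma_l$ for all $l\le j$. By the $\chi^2$ tail bound, the probability that $\widehat\sigma_l>2\sigma$ for some $l\in[j/2,j]$ is exponentially small in $j$. Outside that event, $M>j$ implies
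\[
m|Y_l|=|n_lD_l-n_{l-1}D_{l-1}|\le4a\sigma\qquad\text{for all }l\in[j/2+1,j].
\]
The $Y_l$ are independent and identically normal, so this too has exponentially small probability. Thus $\Pb_\theta(M>j)$ decays geometrically.

The $L^4$ norms of $\overline Z_j$, $Y_j$ and $\Gamma_j'$ grow at most polynomially in $j$. The $j$th term of the sum in \eqref{d0} is bounded in absolute value by $|\Gamma_j'|\,I(M\ge j)$. By H\"older's inequality, $\delta_0$ is square integrable and all the series below converge absolutely. For finite $J$ these facts are immediate.

\emph{Unbiasedness.} Let $\Delta=\mu_1-\mu_2$, so that $Y_j\sim N(\Delta,2\sigma^2/m)$. Let $F_\sigma$ and $f_\sigma$ be the distribution function and density of $V_j\sim\sigma^2\chi^2_{2m-2}$. Since $f_\sigma(v)$ is proportional to $v^{m-2}e^{-v/(2\sigma^2)}$, it is bounded, and
\begin{equation}\label{chi}
2\sigma^2f_\sigma(g)=\E_\theta\Big[\Big(\frac g{V_j}\Big)^{m-2}I(V_j\ge g)\Big],\qquad g>0 .
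\end{equation}

Condition on $\F_{j-1}$ and $Z_j$, and regard
\[
\varphi(Y_j)=I(D_j>0)\,F_\sigma(\Gamma_j)
\]
as a function of $Y_j$. It is the conditional probability that $t_j>U_j$. Since $\Gamma_j\le0$ when $D_j=0$, the function $\varphi$ is continuous. It is piecewise smooth, with derivative $\Gamma_j'f_\sigma(\Gamma_j)I(D_j>0,\Gamma_j>0)$, which grows at most linearly. The identity of \cite{stein} gives
\[
\E[(Y_j-\Delta)\varphi(Y_j)]=\frac{2\sigma^2}{m}\,\E\,\varphi'(Y_j).
\]
Substitute \eqref{chi}, multiply by $I(M\ge j)$, and take expectations. This yields
\begin{align*}
\Delta\,\Pb_\theta(M=j,Q=1)&=\E_\theta[Y_j;\,M=j,\,Q=1]\\
&\quad-\frac1m\,\E_\theta\Big[\Gamma_j'\Big(\frac{\Gamma_j}{V_j}\Big)^{m-2};\ M\ge j,\ D_j>0,\ 0<\Gamma_j\le V_j\Big].
\end{align*}
Summing over $j$, we see that the last two terms of \eqref{d0} have total expectation $\Delta\,\Pb_\theta(Q=1)$.

The event $\{M=j\}$ is unchanged when a constant is added to all observations. It is therefore independent of the grand mean $\overline Z_j$, and $\E_\theta\overline Z_M=(\mu_1+\mu_2)/2$. Also $\E_\theta D_1=\Delta$. Hence
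\[
\E_\theta\delta_0=\mu_2+\Delta\,\Pb_\theta(Q=1)=\E_\theta\mu_Q .
\]
By sufficiency, $\delta^*$ does not depend on $\theta$. It is unbiased and has finite risk.

\emph{Optimality.} By Theorem \ref{ttest}(a), the design is complete. So $\E[\delta\mid T]=\delta^*$ for every unbiased $\delta$. Since $Q$ is a function of $T$,
\[
\E_\theta(\delta-\mu_Q)^2=\E_\theta(\delta^*-\mu_Q)^2+\E_\theta(\delta-\delta^*)^2 ,
\]
and the result follows.
\end{proof}

By Jensen's inequality, the same optimality holds under every loss that is convex in the estimate. If $J\ge2$ and the trial stops at the first stage, $\delta^*$ is simply the sample mean of the selected treatment.

\begin{remark}
For $J=1$ no conditioning is needed, and
\[
\delta^*=\begin{cases}
\Xb_{11}, & t_1>U_1,\\[1mm]
\Xb_{21}-\dfrac{2(m-1)}{U_1^2}\,D_1\Big(\dfrac{t_1}{U_1}\Big)^{2m-4}, & 0<t_1\le U_1,\\[3mm]
\Xb_{21}, & t_1\le0 .
\end{cases}
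\]
This does not conflict with \cite{putter}, whose selection rule corresponds to $U_1=0$. When $U_1>0$, the variance estimate smooths the selection, much as auxiliary noise does in \cite{tt}. The open-ended design recovers the natural rule because it never has to decide at a tie.
\end{remark}

\section{Concluding Remarks}

For normal responses, the incompleteness associated with sequential stopping depends on the variance being known. With an unknown variance, Theorem \ref{main} characterizes completeness for all designs satisfying (G), and Theorem \ref{conv} establishes it for bounded convex designs and for open-ended ones satisfying \eqref{growth}. In these complete designs, Rao--Blackwell estimators are best among all unbiased estimators, with no restriction to truncation-adaptable or conditionally unbiased ones. Theorem \ref{sel} gives an estimator of the selected treatment mean that is optimal in the same sense. Its unbiasedness is unconditional, and we make no claim about its bias given $Q$.

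Three questions remain open. First, for designs that are open-ended or sample one observation at a time, we have only a sufficient condition for completeness. Second, we have shown that incompleteness rules out a UMVUE of the treatment effect only for two-stage $t$-tests. Third, the sampling schedule was fixed throughout. A characterization for designs that also adapt the allocation between treatments, such as drop-the-losers designs, would be a natural next step.

\end{document}
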